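\documentclass[conference]{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \def\le{\leqslant}
    \def\ge{\geqslant}
    \def\xx{{\mathbf x}}
    \def\yy{{\mathbf y}}
    \def\ww{{\mathbf w}}

\begin{document}

\title{Caterpillar Bounds by Rearranging Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
    Lin and Wang recently bounded the local entropies of a random row
    of a finite binary relation by the relation's caterpillar moments.
    We give a counting proof of their theorem
    that covers all nonnegative real exponents
    and caterpillars of every length at once.
    1. List $n$ rows whose frequencies approach the given distribution.
    2. The rearrangements of this list form a biregular relation,
        whose moment is a monomial in its size and its two degrees.
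    3. Term by term, this moment is at most
        the $n$th power of the original one.
    4. Take logarithms, divide by $n$, and let $n \to \infty$.

    The rearrangement device comes from the method of types.
    With it, the proof needs no random walk, no Jensen's inequality,
    and no prior entropy inequality.
    Its only analytic input is a crude estimate of $\ln n!$.
\end{abstract}

\section{Introduction}

    A query optimizer would like an upper bound
    on the size of a join before computing it.
    The logarithm of that size is the entropy
    of a uniformly random row of the join.
    Restricting this row to one input table $R(A, B)$
    gives a random row $(X, Y)$ of $R$ whose distribution is unknown.
    One therefore looks for statistics of $R$ that control
    the \emph{local entropies} $H(X, Y)$, $H(Y|X)$, and $H(X|Y)$
    under every distribution.

    Throughout, a \emph{relation} is a finite nonempty set
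    $R \subseteq A \times B$ of \emph{rows},
    with $A$ and $B$ regarded as disjoint.
    The degree $\deg_R(z)$ is the number of rows containing $z$.
    A \emph{walk} $(z_0, \dotsc, z_k)$ starts in $A$,
    alternates between $A$ and $B$,
    and has every two consecutive entries in a common row.
    Given $k \ge 1$ and real numbers $p_0, \dotsc, p_k \ge 0$,
    the \emph{caterpillar moment} of $R$ is
    \[
        M_{p_0,\dotsc,p_k}(R) \coloneqq
        \sum_{\text{walks }(z_0,\dotsc,z_k)}\;
        \prod_{i=0}^k \deg_R(z_i)^{p_i}.
    \]

\subsection{Past Works}

    The bound of Atserias, Grohe, and Marx \cite{AGM13}
    uses the statistic $|R|$.
    Abo Khamis, Nakos, Olteanu, and Suciu \cite{ANO24}
    refined it to the star moments $\sum_a \deg_R(a)^p$,
    and Lin and Wang \cite{LW25} to the bi-star moments,
    which are the case $k = 1$ above.

    Lin and Wang \cite{LW26} then introduced the cases $k = 2, 3, 4$
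    under the names $\mathsf V$, $\mathsf N$, and $\mathsf W$.
    Their main result \cite[Theorems 6 and 7]{LW26} states that,
    for any random row $(X, Y)$ of $R$
    and any real $p, q, r, s, t \ge 0$,
    \begin{align}
        & (p + r + 1) H(Y|X) + I + (q + 2) H(X|Y) \notag
        \\ & \hspace{9em} \le \ln M_{p,q,r}(R),                     \label{V}
        \\ & (p + r + 2) H(Y|X) + I + (q + s + 2) H(X|Y) \notag
        \\ & \hspace{9em} \le \ln M_{p,q,r,s}(R),                   \label{N}
        \\ & (p{+}r{+}t{+}2) H(Y|X) + I + (q{+}s{+}3) H(X|Y) \notag
        \\ & \hspace{9em} \le \ln M_{p,q,r,s,t}(R),                 \label{W}
    \end{align}
    where $I = I(X; Y)$.
    They glue copies of $(X, Y)$ into a random walk,
    a method that goes back to Kopparty and Rossman \cite{KR11},
    and apply Jensen's inequality in two stages.
    Earlier, Csikv\'ari and Lin \cite[Theorem 3.1]{CL14} had proved
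    a closely related bound for tree counts and stationary Markov chains,
    using induction and the weighted AM--GM inequality.

    Our tools come from a different line of work.
    Reading entropy as the growth rate of a number of rearrangements
    is the basis of the method of types \cite{Csi98}.
    Chan and Yeung \cite{CY02} and Ruzsa \cite{Ruz09} used it
    to turn counting inequalities into entropy inequalities,
    and database theory uses it to show that entropic bounds
    are asymptotically tight \cite[Section 5.2]{Suc23}.
    Passing to a power and taking roots
    is the tensor power trick; see, e.g., \cite{Sid91}.

    Closest to our argument is Szegedy \cite[Theorem 1]{Sze15},
    who builds from a joint distribution
    the same symmetric graphs that we use below
    and applies them to Sidorenko's conjecture.
    Coregliano and Razborov \cite{CR21} simplified several results
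    on that conjecture by exploiting biregularity,
    under which pendant trees are trivial to count.

\subsection{This Work's Contribution}

    We observe that caterpillar moments,
    including those with non-integral exponents,
    can be compared term by term along this construction.
    As a result, \eqref{V}--\eqref{W} are all limits of the one line
    \[ |S| \, u^\alpha v^\beta = M(S) \le M(R)^n. \]
    Here $S$ is the set of rearrangements of a list of $n$ rows of $R$,
    the numbers $u$ and $v$ are its two degrees,
    and $\alpha$ and $\beta$ depend only on the caterpillar.
    The contribution is this proof;
    neither \eqref{V}--\eqref{W} nor the construction of $S$ is new.
    None of the results cited above is assumed.

    Section~\ref{sec:count} recalls how to count rearrangements.
    Section~\ref{sec:cater} proves the caterpillar bounds.
    Section~\ref{sec:compare} compares the proof with the earlier ones.

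\section{Counting Rearrangements}                           \label{sec:count}

    Entropy enters only through the following textbook count.

    \begin{lemma}                                           \label{lem:count}
        Let $Z$ be a random letter of a finite alphabet.
        For each $n$, take a word of length $n$, and suppose that
        the letter frequencies tend to the distribution of $Z$.
        Then the $n$th word has $\exp(n H(Z) + o(n))$
        distinct rearrangements.
    \end{lemma}

    \begin{IEEEproof}
        Comparing $\sum_{j \le m} \ln j$ with $\int_1^m \ln x \, dx$ gives
        $\ln m! = m \ln m - m + O(\ln(m + 2))$, where $0 \ln 0 = 0$.
        So if each letter $c$ occurs $n_c$ times, then
        \[
            \frac1n \ln \frac{n!}{\prod_c n_c!}
            = - \sum_c \frac{n_c}n \ln \frac{n_c}n + o(1),
        \]
        which tends to $H(Z)$.
    \end{IEEEproof}

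\section{Counting Caterpillars}                             \label{sec:cater}

    Fix $k$ and $p_0, \dotsc, p_k$, and write $M$ for $M_{p_0,\dotsc,p_k}$.

\subsection{The Biregular Case}

    Call a relation $S$ \emph{biregular} with degrees $(u, v)$
    if every entry of its first column has degree $u$
    and every entry of its second column has degree $v$.
    A walk in $S$ has $|S|$ choices for $(z_0, z_1)$,
    followed by $v, u, v, \dotsc$ choices for its other $k - 1$ entries.
    Each walk contributes $u^{p_0} v^{p_1} u^{p_2} \dotsm$ to the moment.
    Therefore
    \begin{equation}
        M(S) = |S| \, u^\alpha v^\beta,                       \label{regular}
    \end{equation}
    where
    \begin{equation}
        \alpha \coloneqq \Bigl\lfloor \frac{k-1}2 \Bigr\rfloor
            + \sum_{i\text{ even}} p_i,
        \quad
        \beta \coloneqq \Bigl\lfloor \frac k2 \Bigr\rfloor
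            + \sum_{i\text{ odd}} p_i.                             \label{ab}
    \end{equation}

\subsection{From Biregular Relations to Local Entropy}

    \begin{theorem}                                          \label{thm:main}
        Let $(X, Y)$ be a random row, with any distribution $P$,
        of a finite relation $R(A, B)$.
        Let $k \ge 1$, let $p_0, \dotsc, p_k \ge 0$ be real,
        and define $\alpha$ and $\beta$ by \eqref{ab}.
        Then
        \[ H(X, Y) + \alpha H(Y|X) + \beta H(X|Y) \le \ln M(R). \]
    \end{theorem}

    \begin{IEEEproof}
        List $\lfloor n P(a, b) \rfloor$ copies of each row $(a, b)$,
        and pad the list to length $n$ with fewer than $|R|$ further rows
        of $R$.
        Read each rearrangement of the list
        as a pair of words $(\xx, \yy) \in A^n \times B^n$.
        These pairs form a relation $S$.

        Permuting the $n$ positions preserves $S$
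        and can take any row of $S$ to any other, so $S$ is biregular.
        Its degrees are $u = |S| / |S_A|$ and $v = |S| / |S_B|$,
        where $S_A$ and $S_B$ are the sets of rearrangements
        of the list's $A$-word and $B$-word.
        Lemma~\ref{lem:count}, applied to $(X, Y)$, $X$, and $Y$, gives
        \begin{align*}
            \tfrac1n \ln |S| & \to H(X, Y),
            \\ \tfrac1n \ln u & \to H(X, Y) - H(X) = H(Y|X),
            \\ \tfrac1n \ln v & \to H(X, Y) - H(Y) = H(X|Y).
        \end{align*}

        Read position by position,
        a walk in $S$ is an $n$-tuple of walks in $R$.
        Likewise, a neighbor of a word $\ww$ in $S$
        is a tuple of neighbors of its letters,
        so $\deg_S(\ww) \le \prod_{j=1}^n \deg_R(w_j)$.
        Since all $p_i \ge 0$, each term of $M(S)$ is at most the term
        of the expanded power $M(R)^n$ indexed by the same $n$ walks.
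        With \eqref{regular}, this yields
        \begin{equation}
            |S| \, u^\alpha v^\beta = M(S) \le M(R)^n.            \label{key}
        \end{equation}
        Take logarithms, divide by $n$, and let $n \to \infty$.
    \end{IEEEproof}

    Because $H(X, Y) = H(Y|X) + I + H(X|Y)$,
    the left-hand side in Theorem~\ref{thm:main} equals
    \[ (\alpha + 1) H(Y|X) + I + (\beta + 1) H(X|Y). \]
    The coefficients given by \eqref{ab} are
    \[
        \begin{array}{c|l|l|l}
            k & \text{exponents} & \alpha + 1 & \beta + 1 \\ \hline
            2 & p, q, r & p + r + 1 & q + 2 \\
            3 & p, q, r, s & p + r + 2 & q + s + 2 \\
            4 & p, q, r, s, t & p + r + t + 2 & q + s + 3
        \end{array}
    \]
    so these three cases are exactly \eqref{V}, \eqref{N}, and \eqref{W}.
    The case $k = 1$ is the bi-star bound \cite[Theorem 3]{LW25}.

\section{Comparison}                                      \label{sec:compare}

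    The proof in \cite{LW26} defines a distribution on walks,
    computes its entropy, and relies on its marginals
    agreeing with those of $(X, Y)$.
    It then uses Jensen's inequality to bound conditional entropies
    by expected log-degrees, and again to pass to the moment.
    The induction of \cite{CL14} can be adapted to degree weights
    and dispenses with the random walk.
    In its place, it tracks a geometric mean of rooted counts
    and applies weighted AM--GM along the edges and at the root.

    Both arguments are short, but both carry the distribution
    along the caterpillar, and both rest on convexity.
    The proof above does neither.
    The relation $S$ is built without reference to the caterpillar,
    and \eqref{key} is checked without reference to the distribution.
    Its inequality says only that a subrelation of a product
    has no more walks, and no larger degrees, than the product.
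    The price is one passage to the limit, through Lemma~\ref{lem:count}.

    The proof also accounts for the shape of the statement.
    The coefficients of the entropies are the exponents in \eqref{regular},
    so equality holds for a uniform row of any biregular relation.
    The hypothesis $p_i \ge 0$ is used once,
    to make $x \mapsto x^{p_i}$ nondecreasing,
    and this is why integral and real exponents need no separate treatment.

\section{Conclusion}

    The caterpillar bounds are identities
    for uniform rows of biregular relations,
    and rearranging a long list of rows reduces
    every distribution on a finite relation to that case.
    This proves Lin and Wang's theorem for all nonnegative real exponents,
    and for every caterpillar length, with a single term-by-term comparison.

\end{document}
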